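# Log-Likelihood Compression of Ising Fields Beyond the Last Special Operating Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under log-likelihood loss, the rate–distortion function meets the log-loss line when the source is an output of the prescribed generative model. We study what is lost when this consistency first fails. The model is a binary symmetric channel with crossover probability $\varepsilon$. The source is any translation-invariant nearest-neighbor Ising field on $\mathbb Z^d$ with nonzero coupling, at any temperature and external field. Consistency holds up to a critical value $D_c$. We prove that at $\varepsilon=D_c+t$, for small $t>0$, the distance to the log-loss line lies between $\exp(-Ct^{-d/2})$ and $\exp(-ct^{-d/(d+1)})$. The same bounds hold for the excess of the Hamming rate–distortion function over the Shannon lower bound, so the transition at $D_c$ has infinite order in every dimension. Up to constant factors in $t$ and in the exponent, both gaps are exponentially small in the size of the smallest window on which the model fails. The proof rests on an adaptive deconvolution of the source and on a triangle inequality for repulsive lattice gases at negative activity.

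## I. Introduction

Let $X$ be a source and let $P_{X|U}$ be a prescribed generative model. Yadav, Song, Shkel and Özgür [1] proposed to compress $X$ under the log-likelihood loss

$$
d_{\ell\ell}(x,y)=-\log P_{X|U}(x|y).
$$

They showed that the resulting rate–distortion function lies above the log-loss line $H(X)-D$. It touches that line whenever some law of $U$ generates the law of $X$, and such a point of contact is called a *special operating point*. The closed forms in [1], its scheme for perfect perception, and the denoising theorem of [2] all depend on this consistency between source and model.

For an image, consistency is a strong requirement, because it must hold on every set of pixels at once. It is therefore natural to ask how much rate is lost when the model is slightly too noisy to generate the source.

We address this question for the basic model of a binary image, the Ising field, with a binary symmetric channel (BSC) as the generative model. In this case the log-likelihood loss is an affine function of Hamming distortion. Special operating points exist up to a critical crossover probability $D_c$, which is also the largest distortion at which the Shannon lower bound is tight.

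For a biased memoryless source, the rate–distortion function leaves the Shannon lower bound linearly at $D_c$. We show that any nonzero coupling makes the departure slower than every power of $D-D_c$, in every dimension and at every temperature. The reason is that, just above $D_c$, the model fails only on large and very regular patterns of the latent field. These patterns are exponentially rare, and they can be handled one at a time as they appear.

### A. Related work

Gray [3] found $D_c$ for the binary symmetric Markov chain. Berger [4] gave bounds above $D_c$ for that chain, and Avram and Berger [5] bounded $D_c$ for other chains. Krishnamachari [6] recently studied the finite-block thresholds that decrease to Gray's value. These arguments use the one-dimensional structure of the source.

For fields, Hajek and Berger [7] and Bassalygo and Dobrushin [8] proved that $D_c>0$. Newman [9] related $D_c$ to zeros of the partition function, and Newman and Baker [10] related it to convergence of the Mayer series. The monograph [11] develops this theory. These works concern the location of $D_c$ and the range below it, and our formula for $D_c$ is theirs in substance. To our knowledge, the order of the transition at $D_c$ has not been determined for any $d\ge2$.

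We use the theory of repulsive lattice gases of Shearer [12] and Scott and Sokal [13]. That rare regions produce essential singularities is familiar from Griffiths [14]. One step adapts the enhancement argument of Aizenman and Grimmett [15]. Another uses the ratio recursion of [13], [16], and the square-root scale obtained there also appears in the correlation decay bound of [17].

### B. Contributions and Organization

Section III states the bounds on the rate–distortion function and relates them to the smallest inconsistent window. Section IV gives the triangle inequality for repulsive gases and the power-law bounds on their finite-size thresholds. Section V shows that, slightly above $D_c$, the source can still be generated exactly if a very small fraction of the pixels is left free of noise. All proofs are in the Appendix. For $d\ge2$ our two explicit exponents differ, and we do not determine the exact one.

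## II. Notations and Background

Logarithms are natural and $h$ is the binary entropy function. Sites of $\mathbb Z^d$ are adjacent if their $\ell^1$ distance is one, and connectedness refers to this graph. The parity of a site $v$ is that of $v_1+\dots+v_d$. The letters $c,C$ denote positive constants that may change from line to line and depend only on the parameters of the model under discussion.

**Definition 1 (Ising field).** An Ising field with coupling $\beta$ and external field $\eta$ is a translation-invariant random field $X\in\{-1,+1\}^{\mathbb Z^d}$ with the following property. For each finite $\Lambda$, the conditional law of $X_\Lambda$ given the other spins is proportional to

$$
\exp\Big(\beta\sum_{\{v,k\}\cap\Lambda\ne\emptyset}x_vx_k+\eta\sum_{v\in\Lambda}x_v\Big),
$$

where the first sum is over edges. We write $\mathsf H$ for its entropy per site.

There may be several such fields for given $(\beta,\eta)$. Our results apply to each of them, with the same constants.

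For $0<\varepsilon<1/2$, let $W_\varepsilon$ be the memoryless BSC with crossover probability $\varepsilon$. Let $R_{\ell\ell}(D)$ be the rate–distortion function per site under the log-likelihood loss of $W_\varepsilon$, and let $R(D)$ be the one under Hamming distortion. Both are limits over growing cubes. Since

$$
d_{\ell\ell}(x,y)=-\log(1-\varepsilon)+\mathbf 1\{x\ne y\}\log\frac{1-\varepsilon}{\varepsilon}
$$

at each site, we have $R_{\ell\ell}(h(\varepsilon))=R(\varepsilon)$.

**Definition 2 (Gaps).** The distance to the log-loss line and the excess over the Shannon lower bound are

$$
g(\varepsilon)=\inf_D\{R_{\ell\ell}(D)-(\mathsf H-D)\},\qquad
\Delta(\varepsilon)=R(\varepsilon)-(\mathsf H-h(\varepsilon)).
$$

Every test channel on a cube $B$ satisfies the identity (see [1, Remark 1])

$$
I(X_B;Y_B)+\mathbb E\,d_{\ell\ell}(X_B,Y_B)-H(X_B)
=\mathbb E\,D_{\rm KL}\big(P_{X_B|Y_B}\,\|\,W_\varepsilon(\cdot|Y_B)\big). \tag{1}
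$$

Together with the choice $D=h(\varepsilon)$, this gives $0\le g(\varepsilon)\le\Delta(\varepsilon)$.

**Definition 3 (Smallest inconsistent window).** A finite set $\Lambda$ is *consistent* with $W_\varepsilon$ if the law of $X_\Lambda$ is the output law of $W_\varepsilon$ for some input law. Let $N(\varepsilon)$ be the least cardinality of an inconsistent set, or $\infty$ if there is none. The *critical distortion* is $D_c=\sup\{\varepsilon:N(\varepsilon)=\infty\}$.

The function $N$ is nonincreasing, because a noisier BSC factors through a less noisy one.

## III. Properties of the Rate–Distortion Function Above $D_c$

**Theorem 1.** *Let $X$ be an Ising field on $\mathbb Z^d$ with $d\ge1$, $\beta\ne0$ and $\eta\in\mathbb R$. Then $0<D_c<1/2$, both gaps vanish on $(0,D_c]$, and both are positive on $(D_c,1/2)$. There are $c,C,t_0>0$, depending only on $(d,\beta,\eta)$, such that for $0<t\le t_0$,*

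$$
\exp\big(-Ct^{-d/2}\big)\le g(D_c+t)\le\Delta(D_c+t)\le\exp\big(-ct^{-d/(d+1)}\big). \tag{2}
$$

*Proof.* See Appendix F.

Thus $R(D)$ agrees to all orders at $D_c$ with the analytic function $\mathsf H-h(D)$, but is strictly larger to the right of $D_c$. In particular, no convergent power series in $D-D_c$ represents $R$ on a right neighborhood of $D_c$. For planar fields, (2) reads

$$
e^{-C/t}\le R(D_c+t)-\mathsf H+h(D_c+t)\le e^{-c/t^{2/3}}.
$$

**Example 1 (Memoryless source).** The assumption $\beta\ne0$ cannot be dropped. For i.i.d. Bernoulli$(p)$ pixels with $p<1/2$, we have $D_c=p$ and $R(p+t)=0$. Hence $\Delta(p+t)=h(p+t)-h(p)$, which is of order $t$.

The next theorem identifies the quantity that governs the gaps.

**Theorem 2.** *Under the assumptions of Theorem 1, there are $c,C,t_0>0$, depending only on $(d,\beta,\eta)$, such that for $0<t\le t_0$,*

$$
e^{-CN(D_c+t/3)}\le g(D_c+t)\le\Delta(D_c+t)\le e^{-cN(D_c+Ct)} \tag{3}
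$$

*and*

$$
c\,t^{-d/(d+1)}\le N(D_c+t)\le C\,t^{-d/2}. \tag{4}
$$

*Proof.* See Appendix F.

**Remark 1.** The bounds in (3) match at the level of critical exponents. As $t\downarrow0$, the ratios

$$
\frac{\log\log(1/\Delta(D_c+t))}{\log(1/t)}
\qquad\text{and}\qquad
\frac{\log N(D_c+t)}{\log(1/t)}
$$

have the same lower limit and the same upper limit. The difference between the two exponents in (2) comes entirely from (4).

## IV. Connection to Repulsive Lattice Gases

Fix $b\in[0,1)$. For a finitely supported vector $z\ge0$ on $\mathbb Z^d$, define

$$
Z(z)=\sum_{S}b^{e(S)}\prod_{v\in S}(-z_v),
$$

where $S$ ranges over finite sets and $e(S)$ counts the edges inside $S$. This is the partition function of a repulsive gas with activities $-z_v$. For $b=0$, with $0^0=1$, it is the independence polynomial of the Lovász local lemma [12].

**Definition 4.** The vector $z$ is *admissible* if $Z(z')>0$ whenever $0\le z'\le z$.

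Write $Z_v$, $Z_{vk}$, and so on, for $Z(z)$ with the indicated coordinates set to zero. For admissible $z$ and distinct sites $v,k$, put

$$
M_v=\frac{Z_v}{Z},\qquad
\rho_v=M_v-1=-z_v\,\partial_v\log Z,\qquad
r(v,k)=\frac{Z\,Z_{vk}}{Z_vZ_k},
$$

and set $r(v,v)=0$. Up to sign, $\rho_v$ is the density of the gas at $v$, and $1-r(v,k)$ is a normalized correlation.

**Theorem 3.** *For every $b\in[0,1)$ and every admissible $z$, the function $r$ is a metric.*

*Proof.* See Appendix B.

Adjacent sites are close in this metric when the density is large. The triangle inequality then forces strong correlations over a large ball, and this limits how fast the density can diverge.

To state the consequence, let $\xi=(\xi_v)$ be a positive profile that depends only on the parity of $v$. Let $n(w)$ be the least size of a set $\Lambda$ for which $w\xi\mathbf 1_\Lambda$ is not admissible, and let $w_c=\sup\{w:n(w)=\infty\}$.

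**Theorem 4.** *We have $0<w_c\le1/\max_v\xi_v$. There are $c,C>0$, depending only on $(d,b,\xi)$, such that the following hold for $0<s\le1$.*

*(i) For every finite $\Lambda$ and every site $v$,*

$$
M_v(w_ce^{-s}\xi\mathbf 1_\Lambda)\le Cs^{-1/(d+1)}.
$$

*(ii) The size of the smallest set that is not admissible satisfies*

$$
c\,s^{-d/(d+1)}\le n(w_ce^s)\le C\,s^{-d/2}.
$$

*Proof.* See Appendix C.

The gas associated with an Ising field is defined as follows. Let $\chi_v=(-1)^{v_1+\dots+v_d}$ if $\beta>0$, and $\chi_v=1$ if $\beta<0$. Put

$$
\gamma=e^{2|\beta|},\qquad b=\gamma^{-2},\qquad \xi_v=\gamma^{2d}e^{2|\eta|\chi_v}. \tag{5}
$$

Appendix D shows that

$$
D_c=\frac{w_c}{1+w_c}. \tag{6}
$$

**Example 2 (Markov chain).** Let $d=1$ and $\eta=0$, and let the chain flip with probability $p<1/2$, so that $\gamma=(1-p)/p$. The two eigenvalues of the transfer matrix of the gas collide when $(1+w)^2=4w\gamma^2$. Then (6) gives Gray's value $D_c=\frac12\big(1-\sqrt{1-\gamma^{-2}}\big)$. In this dimension both exponents in (2) equal $1/2$.

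**Remark 2.** The singularity of a repulsive gas at $w_c$ is expected to belong to the Yang–Lee universality class [18], [19]. For $d=2$, this predicts the exponent $1/6$ in Theorem 4(i) and $5/6$ in Theorem 4(ii). By (3), it would give $\Delta(D_c+t)=\exp(-t^{-5/6+o(1)})$. We neither prove nor use this prediction. The value $5/6$ lies in the interval $[2/3,1]$ established here.

## V. Connection to Generative Reconstruction

The upper bounds in Section III come from an exact representation of the source. Above $D_c$, no latent field generates $X$ through $W_\varepsilon$. However, one does if the noise may be switched off at a few sites determined by the latent field itself.

**Theorem 5.** *Under the assumptions of Theorem 1, there are $c,C,t_0>0$ with the following property. Let $0<t\le t_0$ and $\varepsilon=D_c+t$. For every cube $B$ there are a binary field $U_B$, jointly distributed with $X_B$, and a set $E=E(U_B)\subseteq B$ such that:*

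*(i) Given $U_B$, the spins $X_v$, $v\in B$, are independent. They satisfy $X_v=U_v$ on $E$ and $X_v\sim W_\varepsilon(\cdot|U_v)$ off $E$.*

*(ii) For every $v\in B$, $\ \mathbb P(v\in E)\le e^{-cN(D_c+Ct)}$.*

*Proof.* See Appendix E.

The construction scans the sites and inverts the channel one site at a time. For a ferromagnet, a negative probability can appear only after the latent field has formed a large checkerboard region. The noise is switched off whenever the next site could complete such a region. Two facts must be proved: arbitrarily many smaller regions cannot combine to produce a negative probability, and large regions are rare under the law being constructed.

## Appendix

### A. Basic properties of the gas

We use the following result of Scott and Sokal [13, Proposition 2.8 and Theorem 2.10].

**Fact.** *On a finite set of sites, the Taylor series of $-\log Z(z)$ at the origin has nonnegative coefficients. For $z\ge0$, the following are equivalent:*

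*(a) $z$ is admissible.*

*(b) The series converges at $z$.*

*(c) Some path from $0$ to $z$ in the nonnegative orthant has $Z>0$ throughout.*

*In that case the series sums to $-\log Z(z)$.*

Since $Z$ is affine in each coordinate, admissibility need only be checked at the corners of the box $[0,z]$. The admissible set is therefore relatively open, and by (c) a path can leave it only at a zero of $Z$. Also, $Z$ factorizes over the connected components of the support of $z$. So $z$ is admissible exactly when its restriction to each component is.

**Lemma 1.** *Let $z$ be admissible.*

*(i) On the admissible set, $Z$ is nonincreasing and $M_v$ is nondecreasing in every coordinate, and $x\mapsto\log M_v(e^xz)$ is convex. Coordinatewise weighted geometric means of admissible vectors are admissible.*

*(ii) For adjacent sites $v,k$,*

$$
\rho_k\ge(1-b)z_k\,\rho_v,\qquad Z_k\ge(1-b)z_k\,Z_{vk}. \tag{7}
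$$

*(iii) Suppose $z_v=0$. Halving the coordinates at the neighbors of $v$ and setting $z_v=2^{-2d-1}$ gives an admissible vector.*

*Proof.* (i) The function $\log M_v$ is the sum of those terms of the series for $-\log Z$ that contain $z_v$. All claims follow from the nonnegativity of the coefficients, using Hölder's inequality and (b) for the last one.

(ii) Expand in the two coordinates:

$$
Z=P_0-z_vP_v-z_kP_k+b\,z_vz_kP_{vk}.
$$

Each $P$ is a value of $Z$ with $v$ and $k$ deleted. For each site in the subscript, the coordinates at its remaining neighbors are multiplied by $b$. By (i), both $P_v$ and $P_k$ lie between $P_0>0$ and $P_{vk}$. Moreover $P_k-z_vP_{vk}>0$, because this is the value of $Z$ at a vector below $z$. Hence

$$
Z_k\ge Z_k-Z=Z\rho_k=z_k(P_k-b\,z_vP_{vk})\ge(1-b)z_kP_k.
$$

Now use $Z\rho_v\le z_vP_v\le z_vP_{vk}\le P_k$ and $Z_{vk}=P_0\le P_k$.

(iii) Let $z'$ be the vector after halving. The value of $Z$ at a halved coordinate is the average of its values at zero and at the original coordinate, and both are positive. So deleting the neighbors of $v$ one at a time at most doubles $Z$ at each step. By (i), $-\partial_vZ(z')$ is at most the value of $Z$ with all these neighbors deleted, hence at most $2^{2d}Z(z')$. Thus $Z$ stays positive while the coordinate at $v$ rises from $0$ to $2^{-2d-1}$. ∎

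We call the operation in (iii) *inserting* $v$. In a sequence of insertions of distinct sites, each coordinate is halved at most $2d$ times.

Finally, the relation $z_k\partial_kZ=Z-Z_k$ gives

$$
z_k\partial_k\log M_v=M_k\big(1-r(v,k)\big)\quad(k\ne v),\qquad
z_v\partial_v\log M_v=\rho_v. \tag{8}
$$

By Lemma 1(i), $0\le z_k\partial_k\log M_v\le M_k$ for all $k$.

### B. Proof of Theorem 3

Symmetry and positivity are clear. Take three distinct sites, labeled $1,2,3$. Multiply their coordinates by $x_1,x_2,x_3\in[0,1]$, and let $F(x)$ be the resulting partition function divided by $Z_{123}$. Then $F$ is affine in each variable, $F(0)=1$, and $-\log F$ has nonnegative Taylor coefficients.

Let $a_i,a_{ij},a_{123}\ge0$ be the coefficients of $x_i$, $x_ix_j$ and $x_1x_2x_3$ in $-\log F$. Since $F$ contains no monomial divisible by a square, we may exponentiate and discard all such monomials. This gives

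$$
F(x)=\prod_{i}(1-a_ix_i)-\sum_{i<j}a_{ij}x_ix_j(1-a_kx_k)-a_{123}x_1x_2x_3,
$$

where $k$ is the third index. Put $p_i=1-a_i$. Evaluating $F$ at the corners of the unit cube yields

$$
\frac{Z_{jk}}{Z_{123}}=p_i>0,\qquad \frac{Z_k}{Z_{123}}=p_ip_j-a_{ij}.
$$

Therefore

$$
\frac{Z_1Z_{23}+Z_3Z_{12}-Z_2Z_{13}}{Z_{123}^2}
=p_1p_2p_3-p_1a_{23}-p_3a_{12}+p_2a_{13}
\ge F(1,1,1)>0.
$$

Multiplying by $Z\,Z_{123}^2/(Z_1Z_2Z_3)$ gives $r(2,3)+r(1,2)\ge r(1,3)$. ∎

### C. Proof of Theorem 4

Inserting the sites of a finite set $\Lambda$ one by one shows that $2^{-4d-1}\mathbf 1_\Lambda$ is admissible. Hence $w_c>0$. Single sites show that $w_c\max_v\xi_v\le1$. For the rest of the paper, put

$$
\kappa=(1-b)e^{-2}w_c\min_v\xi_v\in(0,1).
$$

The factor $(1-b)z_k$ in (7) is at least $\kappa$ whenever $z_k\ge e^{-2}w_c\xi_k$.

*Proof of (i).* For $w<w_c$, let $M_v(w)$ be the increasing limit of $M_v(w\xi\mathbf 1_\Lambda)$ as $\Lambda\uparrow\mathbb Z^d$. It depends only on the parity of $v$. It is also finite. Indeed, for $w<w'<w_c$, multiplying the coordinate at $v$ by $w'/w$ keeps $Z$ positive, which gives $M_v(w)\le(1-w/w')^{-1}$. Let $m(w)=\min_vM_v(w)$.

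Suppose $w_c/e\le w<w_c$. For adjacent $v,k\in\Lambda$, (7) gives

$$
r(v,k)=\frac1{M_v}\,\frac{Z_{vk}}{Z_k}\le\frac1{\kappa M_v}.
$$

By Theorem 3, any two sites therefore satisfy

$$
\limsup_{\Lambda\uparrow\mathbb Z^d}r(v,k)\le\frac{|v-k|_1}{\kappa\,m(w)}.
$$

If $m(w)\ge2/\kappa$, the right side is at most $1/2$ for at least $c\,m(w)^d$ sites $k\ne v$. Sum (8) over these sites, use the convexity in Lemma 1(i), and let $\Lambda\uparrow\mathbb Z^d$. For every $v$ and every $x>0$ with $we^x<w_c$, we obtain

$$
\log M_v(we^x)\ge\log M_v(w)+c\,x\,m(w)^{d+1}.
$$

Thus $m$ at least doubles when $\log w$ increases by $C\,m(w)^{-(d+1)}$. The increments needed for successive doublings form a geometric series. Since $m$ is finite below $w_c$, the sum of that series must be at least $\log(w_c/w)$. Hence

$$
\log(w_c/w)\le C\,m(w)^{-(d+1)}.
$$

This gives $m(w_ce^{-s})\le Cs^{-1/(d+1)}$, which also holds trivially when $m<2/\kappa$. By the first inequality in (7), $\max_vM_v(w)\le1+m(w)/\kappa$. This proves (i).

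*Lower bound in (ii).* Fix a finite $\Lambda$. Let $z=w_ce^{-s}\xi\mathbf 1_\Lambda$ and $T(x)=\sum_{v\in\Lambda}M_v(e^xz)$. As long as $e^xz$ is admissible, (8) gives $T'\le T^2$, and $\frac{d}{dx}\log Z(e^xz)\ge-T$.

It follows that $1/T(x)\ge1/T(0)-x$, and that $Z(e^xz)$ cannot reach zero while $x<1/T(0)$. By (i), $T(0)\le C|\Lambda|s^{-1/(d+1)}$. So $e^{2s}z$ is admissible whenever $2C|\Lambda|s^{d/(d+1)}<1$.

*Upper bound in (ii).* Let $w\ge w_c$ and $L\ge2$. Suppose that $w\xi\mathbf 1_B$ is admissible for every $\ell^1$ ball $B$ of radius $L$. We show that $w\le w_ce^{C/L^2}$. Taking $w=w_ce^s$ and $L$ a large multiple of $s^{-1/2}$ then proves the claim.

*Step 1: a recursion.* Given $z$ and $v$, let $k_1,\dots,k_{2d}$ be the neighbors of $v$. Let $z^{[0]}$ be $z$ with $v$ deleted, and obtain $z^{[j]}$ from $z^{[j-1]}$ by multiplying the coordinate at $k_j$ by $b$. If $z^{[0]}$ is admissible, define $\alpha(z,v)=1-Z(z)/Z(z^{[0]})$. Then $z$ is admissible exactly when $\alpha(z,v)<1$. Since $Z(z)=Z(z^{[0]})-z_vZ(z^{[2d]})$, telescoping gives

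$$
\alpha(z,v)=z_v\prod_{j=1}^{2d}\psi\big(\alpha(z^{[j-1]},k_j)\big),\qquad
\psi(a)=\frac{1-ba}{1-a}. \tag{9}
$$

The function $\log\psi(a)=\sum_{i\ge1}(1-b^i)a^i/i$ is nonnegative, increasing and convex on $[0,1)$.

For finitely supported $0\le z\le w\xi$, set $\alpha_0(z,v)=z_v$. Define $\alpha_i$ by (9), with $\alpha_{i-1}$ on the right side. Induction on $i$ shows that $\alpha_i(z,v)$ is well defined and at most $\alpha(z\mathbf 1_B,v)$, whenever $B$ contains the ball of radius $i$ about $v$ and $z\mathbf 1_B$ is admissible. Hence $\alpha_i<1$ for $i\le L$.

Moreover, $\alpha_L(z,v)$ is linear in $z_v$ and remains below one when $z_v$ is raised to $w\xi_v\ge\kappa$. Thus $\alpha_0\ge\kappa\alpha_L$.

*Step 2: averaging over the depth.* For $1\le i\le L$, let $q_i=i(L+1-i)$ and $\pi_i=q_i^2/\sum_jq_j^2$. Put $\pi_{L+1}=\pi_1$, which equals $\pi_L$. For $i<L$ we have $|q_{i+1}-q_i|\le L$ and $q_i\le2q_{i+1}$. Bounding relative entropy by the $\chi^2$ divergence,

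$$
\sum_{i=1}^L\pi_i\log\frac{\pi_i}{\pi_{i+1}}
\le\sum_{i=1}^L\frac{(\pi_i-\pi_{i+1})^2}{\pi_{i+1}}
\le\frac{9L^3}{\sum_jq_j^2}\le\frac C{L^2}.
$$

Let $\lambda$ be the left side plus $\pi_L\log(1/\kappa)$. Since $\pi_L\le C/L^3$, we have $0\le\lambda\le C/L^2$.

Put $\bar\alpha=\prod_{i=1}^L\alpha_i^{\pi_i}<1$. The arithmetic–geometric mean inequality with weights $\pi_i$ gives

$$
\sum_{i=1}^L\pi_i\alpha_{i-1}
\ge\sum_{i=1}^{L-1}\pi_{i+1}\alpha_i+\kappa\,\pi_{L+1}\alpha_L
\ge e^{-\lambda}\bar\alpha. \tag{10}
$$

*Step 3: induction.* We claim that, for every finitely supported $0\le z\le w\xi$, the vector $e^{-\lambda}z$ is admissible and

$$
\alpha(e^{-\lambda}z,v)\le e^{-\lambda}\bar\alpha(z,v)\quad\text{for all }v.
$$

Use induction on the size of the support. Both sides vanish if $z_v=0$. If $z_v>0$, each $z^{[j]}$ has smaller support. Then (9), the induction hypothesis, (10) and the convexity of $\log\psi$ give

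$$
\begin{aligned}
\alpha(e^{-\lambda}z,v)
&\le e^{-\lambda}z_v\prod_j\psi\Big(\sum_i\pi_i\,\alpha_{i-1}(z^{[j-1]},k_j)\Big)\\
&\le e^{-\lambda}z_v\prod_j\prod_i\psi\big(\alpha_{i-1}(z^{[j-1]},k_j)\big)^{\pi_i}
=e^{-\lambda}\bar\alpha(z,v)<1.
\end{aligned}
$$

This proves the claim, and hence $e^{-\lambda}w\le w_c$. ∎

### D. From the Ising field to the gas

From now on, $b$ and $\xi$ are given by (5), and $w=\varepsilon/(1-\varepsilon)$. Note that $w_c\le\gamma^{-2d}<1$.

Multiplying each spin by $\chi_v$ preserves Hamming distances and commutes with the BSC. In this subsection and the next we work with the field $(\chi_vX_v)$, still denoted by $X$. Its conditional weights contain a factor $\gamma$ for each edge with unequal spins and a factor $e^{\eta\chi_vx_v}$ for each site. Each value of a spin has conditional probability bounded away from zero, so every pattern on $m$ sites has probability at least $e^{-Cm}$.

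For $\sigma=\pm1$, put $\xi^\sigma_v=\gamma^{2d}e^{-2\eta\sigma\chi_v}$. One of these two profiles equals $\xi$. The other is a translate of $\xi$ if $\beta>0$, and is at most $\xi$ if $\beta<0$.

Let $\varphi^w_u(x)$ equal $1$ if $x=u$ and $-w$ otherwise. The inverse of the BSC is

$$
f_u(x)=\frac{\mathbf 1\{x=u\}-\varepsilon}{1-2\varepsilon}=\frac{1-\varepsilon}{1-2\varepsilon}\,\varphi_u^w(x),
$$

in the sense that

$$
\sum_uf_u(x)=1,\qquad\sum_uf_u(x')\,W_\varepsilon(x|u)=\mathbf 1\{x=x'\}. \tag{11}
$$

Thus $\Lambda$ is consistent exactly when $\mathbb E\prod_{v\in\Lambda}f_{u_v}(X_v)\ge0$ for every pattern $u$.

**Lemma 2.** *Let $\Gamma$ be finite, $u\in\{\pm1\}^\Gamma$, and $w_v\ge0$ for $v\in\Gamma$. Put $A_\sigma=\{v\in\Gamma:u_v=\sigma\}$. If $(w_v\xi_v^\sigma)_{v\in A_\sigma}$ is admissible for both signs $\sigma$, then for every boundary condition*

$$
\mathbb E\Big[\prod_{v\in\Gamma}\varphi^{w_v}_{u_v}(X_v)\,\Big|\,X_{\Gamma^c}\Big]>0.
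$$

*Proof.* For $\Lambda\subseteq\Gamma$, consider the sums

$$
F=\sum_{S\subseteq\Lambda}\ \prod_{v\in S}(-a_v)\prod_{e\subseteq\Lambda:\ |e\cap S|=1}y_e \tag{12}
$$

whose parameters satisfy the following conditions:

- $y_e=\gamma$ if $u$ agrees at the two ends of the edge $e$, and $y_e\in[1/\gamma,1]$ otherwise;
- $0\le a_v\le w_ve^{-2\eta u_v\chi_v}\gamma^{o_v}$, where $o_v$ counts the neighbors of $v$ outside $\Lambda$.

Let $S$ be the set where $X$ differs from $u$. Summing over $S$ shows that the conditional expectation is $\mathbb P(X_\Gamma=u\mid X_{\Gamma^c})$ times such a sum, with $\Lambda=\Gamma$. We prove by induction on $|\Lambda|$ that all these sums are positive. For $\Lambda=\emptyset$ we have $F=1$.

Consider the coefficient of $y_e$, where $e=\{i,j\}$. The terms with $i\in S$ and $j\notin S$ add up to $-a_i$, times a positive constant, times a sum of the form (12) on $\Lambda\setminus\{i,j\}$. In that sum, each edge $e'$ leading to $i$ or $j$ multiplies the parameter at its other end by $y_{e'}^{\pm1}\le\gamma$. So the induction hypothesis applies to it. The same holds with $i$ and $j$ exchanged.

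Hence $F$ is nonincreasing in each $y_e$, and we may raise $y_e$ to $1$ on every edge where $u$ disagrees. The sum then factorizes over $\Lambda\cap A_+$ and $\Lambda\cap A_-$.

Within $\Lambda\cap A_\sigma$, the number of edges cut by $S$ is $\sum_{v\in S}\deg(v)-2e(S)$, with degrees taken in that set. The corresponding factor is therefore $Z(z)$ with $z_v=a_v\gamma^{\deg(v)}\le w_v\xi^\sigma_v$. It is positive by assumption. ∎

**Lemma 3.** *Let $\tau>0$, $w_ce^{2\tau}\le w<1$, and $n=n(w_ce^\tau)$. There is a function $\Phi$ of at most $(2d+1)n$ spins, with $|\Phi|\le1$, whose mean under $W_\varepsilon(\cdot|u)$ is nonnegative for every $u$, and for which*

$$
\mathbb E\,\Phi(X)\le-\tau e^{-Cn}.
$$

*Proof.* Choose $\Lambda$ of size $n$ such that $w_ce^\tau\xi\mathbf 1_\Lambda$ is not admissible. By minimality, $\Lambda$ is connected. The first positive zero $w_1$ of $x\mapsto Z(x\xi\mathbf 1_\Lambda)$ lies in $[w_c,w_ce^\tau]$.

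List $\Lambda$ as $v_1,\dots,v_n$ so that each $v_j$ with $j\ge2$ has an earlier neighbor $k$. At the vector $x\xi\mathbf 1_\Lambda$, with $x$ slightly below $w_1$, the monotonicity of $M_{v_j}$ and (7) give

$$
\frac{Z_{v_1\cdots v_{j-1}}}{Z_{v_1\cdots v_j}}\ge\frac{Z_k}{Z_{v_jk}}\ge\kappa.
$$

Multiplying these inequalities and letting $x\uparrow w_1$ shows that $Z_{v_1}\ge\kappa^{n-1}$ at $w_1\xi\mathbf 1_\Lambda$, where $Z=0$.

Put $w_{v_1}=w_1e^\tau$, and $w_v=w_1$ at the other sites of $\Lambda$. All these values are at most $w$. Since $Z$ is affine in the coordinate at $v_1$,

$$
Z\big((w_v\xi_v)_{v\in\Lambda}\big)=-(e^\tau-1)Z_{v_1}\le-\tau\kappa^{n-1}.
$$

Choose $\sigma$ with $\xi^\sigma=\xi$. Let $\bar\Lambda$ consist of $\Lambda$ and its neighbors, and define

$$
\Phi(x)=\mathbf 1\{x\equiv\sigma\text{ on }\bar\Lambda\setminus\Lambda\}\prod_{v\in\Lambda}\varphi^{w_v}_\sigma(x_v).
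$$

The expansion used in Lemma 2 gives

$$
\mathbb E\,\Phi(X)=\mathbb P(X\equiv\sigma\text{ on }\bar\Lambda)\;Z\big((w_v\xi_v)_{v\in\Lambda}\big)\le-\tau e^{-Cn}.
$$

Under $W_\varepsilon(\cdot|u)$ the factors of $\Phi$ are independent. The mean of $\varphi_\sigma^{w_v}$ is either $1-\varepsilon-w_v\varepsilon$ or $\varepsilon-w_v(1-\varepsilon)$. Both are nonnegative because $w_v\le w<1$. ∎

By Theorem 4(ii), $n(w_c)=\infty$. Lemma 2 therefore shows that every finite set is consistent when $w\le w_c$. For $w=w_ce^s<1$ with $s>0$, Lemmas 2 and 3 give

$$
n(w_ce^s)\le N(\varepsilon)\le(2d+1)\,n(w_ce^{s/2}). \tag{13}
$$

This proves (6). If $\varepsilon=D_c+t$, then

$$
s=\frac{t}{D_c(1-D_c)}+O(t^2). \tag{14}
$$

### E. Proof of Theorem 5

Fix an integer $K\ge1$. For a finite set $A$, define:

- its *core*, the set of sites $v$ with $v+[-K,K]^d\subseteq A$;
- its *islands*, the connected components of the set formed by the core and the neighbors of the core;
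- its boundary $\partial A$, the set of sites of $A$ that have a neighbor outside $A$.

The next lemma shows that admissibility depends on the size of the islands, however large $A$ is.

**Lemma 4.** *There is $\delta>0$, independent of $K$, and for each $K$ there is $\theta\in(0,1)$, such that the following holds. Let $0<\tau\le1$, and suppose every island of $A$ has fewer than $n(w_ce^\tau)$ sites. Suppose also that $0\le w_v\le w_ce^{\theta\tau}$ on $A\setminus\partial A$ and $0\le w_v\le w_ce^\delta$ on $\partial A$. Then $(w_v\xi^\sigma_v)_{v\in A}$ is admissible for both signs $\sigma$.*

*Proof.* By translation or monotonicity, it suffices to treat the profile $\xi$. Let $z^*=w_c\xi$ and $V=A+[-K,K]^d$. Write $A^\circ$ for the core.

*Step 1: joining the islands.* The restriction of $e^\tau z^*$ to the union of the islands is admissible, because its restriction to each component is. Insert all other sites of $V$ by Lemma 1(iii). No inserted site is adjacent to the core, so the coordinates on the core do not change. Hence there is a constant $J\ge1$, independent of $A$, $K$ and $\tau$, such that the vector

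$$
e^\tau z^*\ \text{ on }A^\circ,\qquad e^{-J}z^*\ \text{ on }V\setminus A^\circ
$$

is admissible.

*Step 2: interpolation.* Set

$$
\delta=\frac\kappa{4d},\qquad\theta=\frac{\kappa^{dK}}{2(J+1)(2K+1)^d}.
$$

The vector $z^*\mathbf 1_V$ is admissible, since $n(w_c)=\infty$. Take its geometric mean with the vector from Step 1, with weights $1-\theta$ and $\theta$. By Lemma 1(i), the resulting vector $z(0)$ is admissible. It equals $e^{\theta\tau}z^*$ on $A^\circ$ and $e^{-\theta J}z^*$ on $V\setminus A^\circ$.

*Step 3: using the sites outside $A$.* For $0\le x\le1$, let $z_v(x)=z_v(0)e^{xa_v}$, where

$$
a_v=\theta(J+1)\,\mathbf 1\{v\in A\setminus A^\circ\}+\delta\,\mathbf 1\{v\in\partial A\}-\mathbf 1\{v\in V\setminus A\}.
$$

On $V$ we have $z(x)\ge e^{-2}z^*$. So, while $z(x)$ is admissible, (7) gives $\rho_v\le\rho_k/\kappa$ for all adjacent $v,k\in V$.

Each $v\in A\setminus A^\circ$ is joined to a site of $V\setminus A$ by a path of at most $dK$ edges inside $v+[-K,K]^d$. Each $v\in\partial A$ is adjacent to such a site. Consequently

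$$
\sum_{v\in A\setminus A^\circ}\rho_v\le\frac{(2K+1)^d}{\kappa^{dK}}\sum_{k\in V\setminus A}\rho_k,\qquad
\sum_{v\in\partial A}\rho_v\le\frac{2d}{\kappa}\sum_{k\in V\setminus A}\rho_k.
$$

By the choice of $\theta$ and $\delta$,

$$
\frac d{dx}\log Z(z(x))=-\sum_va_v\rho_v\ge0.
$$

The path therefore never reaches a zero of $Z$, and $z(1)$ is admissible. On $A$, it dominates $(w_v\xi_v)$. ∎

We now choose the constants, in this order. Let

$$
p_0=\frac{w_ce^\delta}{1+w_ce^\delta}-\frac{w_ce^{\delta/2}}{1+w_ce^{\delta/2}}\in(0,1).
$$

Fix $K$ so that $(2d)^2(1-p_0)^{K^d}\le1/e$, and take $\theta$ from Lemma 4. Write $w=w_ce^s$, and let $t$ be small enough that $s\le\min(\theta,\delta/2)$. Put $\tau=s/\theta$ and $n=n(w_ce^\tau)$.

*The construction.* Visit the sites of $B$ in lexicographic order and give each a label $u_v\in\{\pm1\}$. Maintain two sets $A_+$ and $A_-$, initially empty.

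Declare the current site $v$ *noisy* if all islands of both $A_+\cup\{v\}$ and $A_-\cup\{v\}$ have fewer than $n$ sites. In that case, add $v$ to $A_{u_v}$ once its label is chosen. Otherwise, put $v$ in $E$. The decision depends only on earlier labels, and the islands of $A_+$ and $A_-$ always have fewer than $n$ sites.

To each initial segment $u$ of labels, assign the weight

$$
Q(u)=\mathbb E\Big[\prod_{v\text{ noisy}}f_{u_v}(X_v)\prod_{v\in E}\mathbf 1\{X_v=u_v\}\Big], \tag{15}
$$

with products over the sites visited so far. Condition on the spins outside $A_+\cup A_-$. Lemmas 2 and 4 then show that $Q(u)>0$. By (11), the weights of the two extensions of a segment add up to the weight of that segment. So $Q$ defines the law of a random field $U_B$.

Given $U_B=u$, apply $W_\varepsilon$ at the noisy sites and the identity channel on $E$. The second identity in (11) also holds for the identity channel, with $\mathbf 1\{x=u\}$ in place of $f_u(x)$. To compute the output law, insert (15) and sum over the labels from the last site to the first. Each sum produces a factor $\mathbf 1\{X_v=x_v\}$, whichever decision was made at $v$. The output law is therefore that of $X_B$. This proves (i).

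*No label is too likely.* Suppose the current site $v$ is noisy. Let $m_\sigma$ be the expectation (15) for the past labels, with the extra factor $\mathbf 1\{X_v=\sigma\}$. Then $m_++m_->0$.

The site $v$ is lexicographically last in $A_\sigma\cup\{v\}$, so it lies on the boundary of that set. Lemmas 2 and 4, applied with $w_v=w_ce^\delta$ at this one site, give $m_\sigma>w_ce^\delta m_{-\sigma}$. Hence

$$
\mathbb P(U_v=\sigma\mid\text{past})=\frac1{1-2\varepsilon}\Big(\frac{m_\sigma}{m_++m_-}-\varepsilon\Big)\ge p_0
$$

for both signs. It follows that any $j$ prescribed sites all end up in $A_\sigma$ with probability at most $(1-p_0)^j$.

*Sites of $E$ are rare.* Tile $\mathbb Z^d$ by blocks of side $K$, and put $m=\lceil n/K^d\rceil$. If $v\in E$, then at the time $v$ is visited, some $A_\sigma\cup\{v\}$ has an island with at least $n$ sites. This island contains a core site that is not in the core of $A_\sigma$, and hence a site of $v+[-K,K]^d$.

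Every block that meets the island lies in the cube of radius $K$ about a core site, and so lies in $A_\sigma\cup\{v\}$. These blocks form a connected family with at least $m$ members. Thus $A_\sigma\cup\{v\}$ contains a connected family of exactly $m$ blocks, one of which meets $v+[-K,K]^d$.

There are at most $3^d(2d)^{2m}$ such families, as one sees by walking around a spanning tree. Therefore

$$
\mathbb P(v\in E)\le2\cdot3^d(2d)^{2m}(1-p_0)^{mK^d-1}\le Ce^{-n/K^d}.
$$

By (13) and (14), $n\ge N(D_c+Ct)/(2d+1)$ for small $t$. Since $n\to\infty$ as $t\downarrow0$, the prefactor can be absorbed into the exponent. This proves (ii). ∎

### F. Proofs of Theorems 1 and 2

The bounds (4) follow from (13), (14) and Theorem 4(ii). Equation (6) gives $0<D_c<1/2$.

*Achievability.* Use $U_B$ from Theorem 5 as the reconstruction. Its Hamming distortion per site is at most $\varepsilon$. Since $E$ is a function of $U_B$,

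$$
I(X_B;U_B)=H(X_B)-h(\varepsilon)\big(|B|-\mathbb E|E|\big).
$$

Dividing by $|B|$ and letting $B$ grow gives the upper bound in (3). If $\varepsilon\le D_c$, every cube is consistent, and the same computation with $E=\emptyset$ gives $g(\varepsilon)=\Delta(\varepsilon)=0$.

*Converse.* Let $D_c<\varepsilon<1/2$ and $w=w_ce^s$. Take $\Phi$ from Lemma 3 with $\tau=s/2$, and rewrite it in terms of the original, translation-invariant spins. Put $n=n(w_ce^{s/2})$, $m=(2d+1)n$ and $a=-\mathbb E\,\Phi(X)>0$.

Let $T$ be the sum of all translates of $\Phi$ supported in a cube $B$. Then $\mathbb E\,T(X)=-a|B|(1-o(1))$ as $B$ grows. Under each product law $W_\varepsilon(\cdot|y)$, the mean of $T$ is nonnegative, and changing one spin changes $T$ by at most $2m$.

The bounded differences inequality [20] states that a function of independent variables with differences $c_i$ has centered log-moment generating function at most $\lambda^2\sum_ic_i^2/8$. Thus, for $\lambda>0$,

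$$
\log\mathbb E_{W_\varepsilon(\cdot|y)}\,e^{-\lambda T}\le\tfrac12\lambda^2m^2|B|.
$$

By the variational formula for relative entropy, the right side of (1) is at least $-\lambda\,\mathbb E\,T(X)-\frac12\lambda^2m^2|B|$, for every test channel. Choosing $\lambda=a/m^2$ gives

$$
g(\varepsilon)\ge\frac{a^2}{2m^2}\ge s^2e^{-Cn}>0.
$$

For small $t$, Theorem 4(ii) gives $n\ge cs^{-1/2}$, so the factor $s^2$ can be absorbed into the exponent. By (13), (14) and the monotonicity of $n(\cdot)$, we also have $n\le N(D_c+t/3)$. This proves the lower bound in (3), and with it Theorem 2.

Substituting (4) into (3) gives (2), which completes the proof of Theorem 1. ∎
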